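\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ns}{n_{\rm steps}}

\title[Locally assembled Helmholtz solvers]{A nearly sharp lower bound for locally assembled time-domain Helmholtz solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A time-domain Helmholtz solver need not simulate the physical wave equation. We determine how many steps can be saved by this freedom. We allow every linear recurrence in which each coefficient depends on the medium at a bounded number of grid points. Linear operations that do not depend on the medium, such as Fourier transforms, are free. The problem is the second order finite-difference Helmholtz equation in a box. In grid units, let the velocity be of H\"older class $C^s$ on the scale $L$, let the damping be at most $\delta\le1$, and let the smallest singular value be at least $\gamma\le\delta/2$. Set
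\[
Q=\gamma^{-1}L^{-s/(s+1)}+(\delta/\gamma)^{1/2}.
\]
For large $Q$, small $\eps$ and boxes of side at least $C\gamma^{-1}\log(1/\eps)$, we prove that relative accuracy $\eps$ requires $cQ\log(1/\eps)$ steps in the worst case. A split-step recurrence that stores a bounded number of fields attains this bound up to a factor $\log^3(1/\gamma)$. At frequency $\omega$, with a fixed number of points per wavelength, a bounded damping coefficient and a resolvent of nontrapping size, the optimal count is thus $\omega^{1/(s+1)}$ up to logarithms. The lower bound extends to Krylov acceleration when the preconditioned matrix and its inverse are bounded and the box is exponentially large in the number of iterations.
\end{abstract}

\maketitle

\section{Introduction}

A discrete Helmholtz equation can be solved by running a linear recurrence whose steady state is the solution. Such solvers store only a few fields and need no factorization, but at high frequency they take many steps. Our model is
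\begin{equation}\label{eq:pde}
-\Delta U-\frac{\omega^2}{c(x)^2}U+i\omega R(x)U=F
\end{equation}
in a box in $\RR^d$, with Dirichlet conditions and $R\ge0$. Second order differences with spacing $h$, followed by multiplication with $h^2$, give a system
\begin{equation}\label{eq:H}
HU=F,\qquad H=A-V+iD .
\end{equation}
Here $A$ is the $(2d+1)$-point negative Laplacian with unit spacing, and $V=(\omega h/c)^2$ and $D=h^2\omega R$ are diagonal.

Several recurrences have been proposed. Exact controllability \cite{BGP} and WaveHoltz \cite{AGR} use the physical wave equation. Stolk \cite{Stolk} observed that one may construct a recurrence directly from the entries of $H$, in a time variable without physical meaning. For $\Im H=0$ he obtained accuracy $\eps$ in $O(\gamma^{-1}\log(1/\eps))$ steps, where $\gamma$ is the distance from zero to the spectrum. The convergent Born series \cite{OLV} alternates Fourier multipliers with pointwise multiplications. Its condition number bound is again proportional to $\|H^{-1}\|$ \cite{VV}. Schr\"odinger equations in an artificial time are used in \cite{CJ,LL}.

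Once the recurrence may be chosen freely, one would like to know how few steps are possible. The lower bounds that we know of do not answer this. Finite speed of propagation gives nothing if a step may contain a Fourier transform. Bounds from polynomial approximation \cite{Greenbaum} concern polynomials in $H$, while the recurrences above treat the terms of (\ref{eq:H}) separately. The strongest general result, due to Derezi\'nski, Epperly and Meyer \cite{DEM}, says that a system with condition number $\kappa$ can require $c\kappa\log(1/\eps)$ matrix-vector products. It does not apply to (\ref{eq:H}), where one product with the vector of ones reveals the whole matrix.

In this paper we answer the question, up to logarithms, for {\em locally assembled} recurrences. Their defining property is shared by Stolk's scheme and the Born series: each coefficient is computed from the medium at a bounded number of grid points. No restriction is put on the number of auxiliary fields, the range of a step, or stability. Suppose that $V$ is $C^s$ on a scale of $L$ grid cells, that $0\le D\le\delta\le1$, and that $\|H^{-1}\|\le1/\gamma$. The quantity that governs the number of steps is
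\begin{equation}\label{eq:Q}
Q=\frac1{\gamma\ell}+\sqrt{\frac\delta\gamma},\qquad \ell=L^{s/(s+1)} .
\end{equation}
There are three results.

First, $cQ\log(1/\eps)$ steps are necessary (Theorem~\ref{th:lower}). Here we assume that $\delta\ge2\gamma$, that $Q$ is large and $\eps$ small, and that the box has side at least $C\gamma^{-1}\log(1/\eps)$. For rough media ($L=1$) the order $\gamma^{-1}\log(1/\eps)$ therefore cannot be improved, even with free Fourier transforms. The proof uses two layered media. In one, the transmitted wave gives the parity of a row of reflectionless phase shifters. In the other, it detects a small density of thin absorbers.

Secondly, $C(1+Q)\log^3(1/\gamma)\log(1/\eps)$ steps suffice (Theorem~\ref{th:upper}). The starting point is the remark in \cite[Section 3.1]{Stolk} that in artificial time the velocity enters only as a potential. This permits split steps that carry a wave over about $\ell$ cells at once. In the high-frequency scaling, where $L$, $1/\gamma$ and the side of the box are all of order $\omega$, the two results give the count $\omega^{1/(s+1)}$ for bounded $R$, up to logarithms. This is to be compared with $1/\gamma\asymp\omega$.

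Thirdly, Krylov acceleration does not remove the lower bound if the preconditioned matrix and its inverse are bounded and the box is large enough (Theorem~\ref{th:krylov}). The required side is exponential in the number of iterations.

The lower bounds use the polynomial method from query complexity \cite{BBCMW}. Encoding parity in a propagation problem is the idea behind the no-fast-forwarding theorem \cite{BACS}, and the square root in (\ref{eq:Q}) is that of the approximate degree of OR \cite{NS,BCWZ}. The exponent $1/(s+1)$ also occurs in quantum integration of H\"older functions of one variable \cite{Novak}. The upper bound combines product formulas with long steps \cite{CSTWZ,DT}, repeated squaring \cite{Smith}, a complex shift \cite{EVO}, and the Hermitian/skew-Hermitian splitting \cite{BGN}. To our knowledge, the realization of the two obstructions by Helmholtz matrices, and the fact that there is no further obstruction beyond logarithms, are new.

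Section~\ref{sec:method} defines the class of solvers and the split-step method. The two media are constructed in section~\ref{sec:examples}. Section~\ref{sec:analysis} proves the upper and lower bounds, and section~\ref{sec:krylov} treats Krylov acceleration. We end with some remarks on the scope of the results.

\section{Method}\label{sec:method}

Throughout, $d\ge1$, $s>0$ and $0<v_-<v_+\le2$ are fixed. Positive constants $c,C,C_0,\ldots$ depend only on these numbers. Norms are Euclidean or spectral, and inner products are linear in the first argument.

\subsection{Matrices and solvers}

The grid is $\{1,\ldots,n-1\}^d$. Write $s=s_0+\alpha$ with $s_0$ an integer and $0<\alpha\le1$.

\begin{definition}\label{def:class}
Let $L\ge1$, $0\le\delta\le1$ and $0<\gamma\le1/2$. The class $\cH=\cH(n,L,\delta,\gamma)$ consists of the matrices (\ref{eq:H}) with the following properties.
\begin{enumerate}[(i)]
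\item $V$ is the restriction of a function $\RR^d\to[v_-,v_+]$ that is even and $2n$-periodic in each variable and satisfies
\[
|\partial^\mu V|\le L^{-|\mu|}\quad(1\le|\mu|\le s_0),\qquad
|\partial^\mu V(x)-\partial^\mu V(y)|\le L^{-s}|x-y|^\alpha\quad(|\mu|=s_0).
\]
\item $0\le D\le\delta$.
\item $\|H^{-1}\|\le1/\gamma$.
\end{enumerate}
\end{definition}

The symmetry in (i) is no restriction if the velocity is constant near the boundary. No regularity of $D$ is required.

\begin{definition}\label{def:local}
An {\em $r$-local step} is a matrix, of any size, each entry of which is a function of the values of $(V,D)$ at no more than $r$ grid points. The points are chosen for each entry independently of the medium. A {\em locally assembled solver} maps $F$ to an approximation of $U$ by a product of $r$-local steps. Factors that do not depend on the medium are not counted as steps.

A scalar, vector or matrix function of the medium has {\em degree at most $T$} if each of its entries is a finite sum of functions that each depend on $(V,D)$ at no more than $T$ grid points.
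\end{definition}

All these objects may depend on $n,L,\delta,\gamma$ and on the desired accuracy. The degree of a product is at most the sum of the degrees. Hence a solver with $T$ steps has degree at most $rT$, and it suffices to bound the degree from below.

A leapfrog step of \cite{Stolk}, acting on two time levels and $F$, is $1$-local once its frequency and time step have been chosen from $v_\pm$. The window function may be arbitrary. An iteration of the Born series, with its shift chosen from $v_\pm$ and $\delta$, consists of a bounded number of $1$-local steps.

\subsection{Split-step solution of a shifted problem}

With $C_1$ a large constant, fixed in Lemma~\ref{lem:shift}, set
\begin{equation}\label{eq:sigma}
H_0=A-V,\qquad \sigma=\frac{C_1}\ell+\sqrt{\delta\gamma}+\gamma,\qquad Z=\sigma-iH_0 .
\end{equation}
Note that $\|H_0\|\le4d$. Let $\Psi(t)$ be a fixed product formula of order $p\ge s$ for $e^{itH_0}$. It is a finite product of factors $e^{ia_jtA}$ and $e^{-ib_jtV}$ with real $a_j,b_j$. For $s\le2$ one can take
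\[
\Psi(t)=e^{-itV/2}e^{itA}e^{-itV/2},
\]
and in general one of the formulas of Suzuki \cite{Suzuki}. Each factor containing $A$ is applied by two discrete sine transforms.

The integral $J(t)=\int_0^te^{-t'Z}\,dt'$ satisfies
\begin{equation}\label{eq:J}
J(t)Z=I-e^{-tZ},\qquad J(2t)=(I+e^{-tZ})J(t).
\end{equation}
It can therefore be built from one time step of each dyadic length.

\begin{definition}\label{def:S}
Let $k$ be the least integer with $2^k\ge16(1+4d/\sigma)^2$, and let $t_j=2^{j-k}\cdot2/\sigma$. Define
\[
S_0=t_0I,\qquad S_{j+1}=\bigl(I+e^{-\sigma t_j}\Psi(t_j)\bigr)S_j,\qquad
G_\nu=\sum_{j=0}^{\nu-1}(I-S_kZ)^jS_k .
\]
\end{definition}

Thus $G_\nu$ performs $\nu$ Richardson iterations for $Z$ with the preconditioner $S_k$.

\subsection{The recurrence and the preconditioner}

The damping is treated in a separate half step, as in \cite{BGN}. Let
\[
\Xi=(2\sigma Z^{-1}-I)(\sigma-D)(\sigma+D)^{-1}.
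\]
Multiplying out gives
\begin{equation}\label{eq:steady}
(I-\Xi)(\sigma+D)=-2i\sigma Z^{-1}H .
\end{equation}
Hence the steady state of $y_{j+1}=\Xi y_j-2i\sigma Z^{-1}F$ is exactly $(\sigma+D)U$. Following \cite{Stolk}, we switch the forcing on gradually. Set
\begin{equation}\label{eq:Q1}
Q_1=1+\frac\sigma\gamma+\sqrt{\frac\delta\gamma}+\frac\delta{2\sigma},\qquad
n_1=\lceil4Q_1\rceil,\qquad n_2=\lceil\log_2(4+4\delta/\sigma)\rceil ,
\end{equation}
and $\ns=n_1n_2$. The window is defined by
\begin{equation}\label{eq:window}
(1-x)\sum_{j=0}^{\ns-1}\chi_jx^j=1-\Bigl(\frac{1+x+\cdots+x^{n_1-1}}{n_1}\Bigr)^{n_2}.
\end{equation}
The $\chi_j$ are tail sums of a probability distribution, so they are non-increasing and lie in $[0,1]$.

\begin{definition}\label{def:P}
Let $\nu$ be the least integer with $2^\nu\ge24(4d+1)\ns^2/\gamma$. Let $\widetilde\Xi$ be obtained from $\Xi$ by replacing $Z^{-1}$ with $G_\nu$. The {\em split-step preconditioner} is given by $PF=(\sigma+D)^{-1}y_{\ns}$, where
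\[
y_0=0,\qquad y_{j+1}=\widetilde\Xi y_j-2i\sigma\chi_{\ns-1-j}\,G_\nu F .
\]
\end{definition}

The medium enters only through pointwise multiplications by functions of $V(x)$ or $D(x)$. So $P$ is locally assembled with $r=1$.

\section{Examples}\label{sec:examples}

In this section $2\gamma\le\delta\le1$, and $\gamma$ is smaller than a suitable constant. We construct two families of media on $\ZZ$, indexed by $z\in\{0,1\}^K$, and then place them in the box. The number of ones in $z$ is denoted by $|z|$. The operators have the form
\[
(B_zu)_j=-u_{j+1}-u_{j-1}+q_ju_j,\qquad q_j=2-V_j+iD_j .
\]
In both families $\gamma\le D_j\le\delta$, so that $\|B_z^{-1}\|\le1/\gamma$ on $\ell^2(\ZZ)$.

Fix $\xi_0\in(0,\pi/2)$ with $v_-<2-2\cos\xi_0<v_+$. The background medium, which belongs to $z=0$, is
\[
q_j=2\cos\xi,\qquad \xi=\xi_0-i\beta,\qquad 2\sin\xi_0\sinh\beta=\tfrac32\gamma .
\]
It has $D=3\gamma/2$, and $c\gamma\le\beta\le C\gamma$. Its Green's function is $e^{-i\xi|j-j'|}/(2i\sin\xi)$. The other media will differ from it only for $0<j<X$, with $X$ specified below.

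Let $X_0=\lceil1/\beta\rceil$. The source $f$ is the unit vector that is proportional to $\overline{e^{i\xi j}}$ on $-X_0<j\le0$ and vanishes elsewhere. The receiver $g$ is the unit vector that is proportional to $e^{-i\xi(j-X)}$ on $X\le j<X+X_0$ and vanishes elsewhere. Define the transmission by
\[
\tau(z)=\gamma\langle B_z^{-1}f,g\rangle .
\]
From the Green's function we obtain
\begin{equation}\label{eq:tau0}
|\tau(0)|=\frac{\gamma e^{-\beta X}}{2|\sin\xi|}\sum_{j=0}^{X_0-1}e^{-2\beta j}\ge c\,e^{-\beta X}.
\end{equation}

\subsection{Reflectionless phase shifters}

A velocity bump of width $w$ needs a height of order $1/w$ to change the phase by $\pi$. Definition~\ref{def:class} allows a height of order $(w/L)^s$, and the two agree when $w\asymp\ell$. To prevent reflections from accumulating, we prescribe the solutions in amplitude and phase form, as in \cite{Milne}, and compute the medium from them.

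\begin{proposition}\label{prop:shifter}
Let $w=\lceil C_2\ell\rceil$ with $C_2$ sufficiently large, and let $X=Kw$. There is a smooth function $e$, compactly supported in $(0,w)$, with $|e|\le C/w$, such that the media
\[
q(x)=2\cos\xi+\sum_{m=1}^Kz_m\,e\bigl(x-(m-1)w\bigr)
\]
have the following properties. The function $V=2-\Re q$ satisfies the derivative and H\"older bounds of Definition~\ref{def:class}, $\gamma\le\Im q\le2\gamma$, and
\begin{equation}\label{eq:parity}
\tau(z)=(-1)^{|z|}\tau(0).
\end{equation}
\end{proposition}

\begin{proof}
For the moment let $\xi$ vary in a fixed small closed disc about $\xi_0$. Choose a real $b\in C_c^\infty((\frac14,\frac34))$ with integral one. For a complex parameter $a$ put
\begin{gather*}
\rho(x)=1+\frac aw\,b\Bigl(\frac xw\Bigr),\qquad
\theta(x)=\arcsin\frac{\sin\xi}{\rho(x)\rho(x+1)},\\
2\cos\xi+e(x)=\frac{\rho(x+1)\cos\theta(x)+\rho(x-1)\cos\theta(x-1)}{\rho(x)} ,
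\end{gather*}
using the branch of $\arcsin$ with values near $\xi_0$. Let $\phi_0=0$ and $\phi_{j+1}=\phi_j+\theta(j)$. Both $\rho(j+1)\sin\theta(j)$ and $\rho(j-1)\sin\theta(j-1)$ equal $\sin\xi/\rho(j)$. Therefore $u_j^\pm=\rho(j)e^{\pm i\phi_j}$ are exact solutions of
\[
u_{j+1}+u_{j-1}=(2\cos\xi+e(j))u_j .
\]

Let $a_*$ be the maximum of $\pi/|\tan\xi|$ on the disc. Taylor expansion and a Riemann sum give, uniformly in $\xi$ and $|a|\le a_*$,
\[
\sum_j(\theta(j)-\xi)=-2a\tan\xi+O(1/w).
\]
By Rouch\'e's theorem, for large $w$ this sum equals $-\pi$ for exactly one $a=a(\xi)$ with $|a|<a_*$, and the root is simple. Thus $a(\xi)$ is analytic, and by uniqueness it is real for real $\xi$. We use this value of $a$.

The function $e$ is a fixed analytic function of $\xi,\rho(x-1),\rho(x),\rho(x+1)$, and it vanishes when the last three arguments equal one. Hence it is supported in $[w/4-1,3w/4+1]$, and
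\begin{equation}\label{eq:ederiv}
|\partial_x^je|\le Cw^{-1-j},\qquad 0\le j\le s_0+1 .
\end{equation}
It is also analytic in $\xi$ and real for real $\xi$. Cauchy's estimate then gives $|\Im e|\le C\beta/w\le\gamma/2$ at $\xi=\xi_0-i\beta$. This proves the bounds on $\Im q$.

The translates of $e$ have disjoint supports, so their sum also satisfies (\ref{eq:ederiv}). The $\alpha$-H\"older seminorm of its derivative of order $s_0$ is then at most $Cw^{-1-s}$. For real $0<j\le s$ we have $w\ge C_2L^{j/(j+1)}$, and so $Cw^{-1-j}\le L^{-j}$. This proves the bounds on $V$.

Finally, $u^\pm$ continue through any succession of shifters. They equal $e^{\pm i\xi j}$ for $j\le1$ and $(-1)^{|z|}e^{\pm i\xi j}$ for $j\ge X$. For $j'\le0$ and $j\ge X$ the Green's function is $u_j^-u_{j'}^+/(2i\sin\xi)$, which gives (\ref{eq:parity}).
\end{proof}

\subsection{Thin absorbers}

In the second family the velocity is constant. Let $X=2K+1$. If $z_m=1$, increase the background damping by $\delta/4$ at the points $2m-1$ and $2m$. Then $\gamma\le D\le\delta$.

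\begin{proposition}\label{prop:absorber}
For these media $|\tau(z)|\le(1-\delta/6)^{|z|}$.
\end{proposition}

\begin{proof}
Let $u=B_z^{-1}f$, and let $\Phi_j=\Im(u_j\overline{u_{j+1}})$ be the flux. Multiplying the equation by $\overline{u_j}$ and taking imaginary parts gives $\Phi_{j-1}-\Phi_j=D_j|u_j|^2$ for $j\ge1$. Hence
\[
\Phi_j=\sum_{j'>j}D_{j'}|u_{j'}|^2\quad(j\ge0),\qquad \Phi_0\le\langle Du,u\rangle=\Im\langle f,u\rangle\le1/\gamma .
\]
If there is an absorber at $j,j+1$, then
\[
\Phi_{j-1}-\Phi_{j+1}\ge\tfrac\delta4\bigl(|u_j|^2+|u_{j+1}|^2\bigr)\ge\tfrac\delta2\Phi_j\ge\tfrac\delta2\Phi_{j+1}.
\]
It follows that
\[
|\tau(z)|^2\le\gamma^2\sum_{j>2K}|u_j|^2\le\gamma\Phi_{2K}\le(1+\delta/2)^{-|z|}.
\]
By convexity, $(1+\delta/2)^{-1/2}\le1-\delta/6$ on $[0,1]$.
\end{proof}

\subsection{Placing the examples in a box}

One copy of an example is enough for linear solvers. In section~\ref{sec:krylov} we will need many.

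\begin{lemma}\label{lem:box}
Consider either family. Let $\eta>0$ be smaller than a suitable constant, let $\lambda=\log(1/\eta)$, and suppose that $X\le\lambda/\beta$ and $n\ge CM\lambda/\gamma$, where $M\ge1$ is an integer. There are a unit vector $F$, orthonormal vectors $g_1,\ldots,g_M$, and, for each choice of $z^1,\ldots,z^M\in\{0,1\}^K$, a matrix $H\in\cH$, such that
\begin{enumerate}[(i)]
\item the medium at each grid point depends on at most one of the $KM$ bits;
\item $\displaystyle\sum_{m=1}^M\bigl|\gamma\langle H^{-1}F,g_m\rangle-M^{-1/2}\tau(z^m)\bigr|^2\le(\eta/4)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X_1=\lceil2\lambda/\beta\rceil$, and call $[-2X_0-X_1,X+2X_0+X_1]$ a cell. Let $\vartheta$ equal one on $[-X_0-X_1,X+X_0+X_1]$, decrease linearly to zero at the ends of the cell, and vanish outside it. Its slope is at most $\beta$. The vector $u_z=B_z^{-1}f$ has norm at most $1/\gamma$, and it is a single decaying exponential on $j\ge X$ and on $j\le-X_0$. Hence
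\begin{equation}\label{eq:cut}
\|B_z(\vartheta u_z)-f\|=\|[B_z,\vartheta]u_z\|\le2\beta e^{-\beta X_1}/\gamma\le C\eta^2\le\eta/4 .
\end{equation}
This residual is supported in the cell, whose length is at most $C\lambda/\gamma$.

Place $M$ disjoint cells with the patterns $z^1,\ldots,z^M$ along the $x_1$-axis, and use the background medium elsewhere. Extend the medium constantly in $x_2,\ldots,x_d$, and add to $V$ the number $(d-1)(2-2\cos(\pi/n))$. This is the eigenvalue of the lowest transverse sine mode. On products of a function of $x_1$ with that mode, normalized, $H$ therefore acts as the one-dimensional operator. We identify functions of $x_1$ with such products.

We have $V=2-2\cos\xi_0+O(\gamma^2+1/C_2)$, which lies in $[v_-,v_+]$. Since $V$ is constant near $x_1=0$ and $x_1=n$, even reflection preserves its regularity bounds. Also $\gamma\le D\le\delta$. So $H\in\cH$, and (i) holds by construction.

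Let $f_m,g_m,\tilde u_m$ be the translates of $f,g,\vartheta u_{z^m}$ to cell $m$. Put $F=M^{-1/2}\sum f_m$ and $U'=M^{-1/2}\sum\tilde u_m$. By (\ref{eq:cut}) and disjointness, $\|HU'-F\|\le\eta/4$, so $\gamma\|U'-H^{-1}F\|\le\eta/4$. Since $\gamma\langle U',g_m\rangle=M^{-1/2}\tau(z^m)$, Bessel's inequality gives (ii).
\end{proof}

\section{Analysis}\label{sec:analysis}

We first analyze the method of section~\ref{sec:method} for an arbitrary $H\in\cH$. Then we derive the lower bound from the examples.

\subsection{Accuracy of the split steps}

We use the commutator bound of Childs, Su, Tran, Wiebe and Zhu \cite[Section 1.3 of the arXiv version]{CSTWZ}. It states that for Hermitian matrices $Y_1,Y_2$ and $t\ge0$, a product formula of order $p$ approximates $e^{it(Y_1+Y_2)}$ with error at most
\begin{equation}\label{eq:trotter}
Ct^{p+1}\sum_{j_0,\ldots,j_p\in\{1,2\}}\bigl\|[Y_{j_p},\ldots,[Y_{j_1},Y_{j_0}]\ldots]\bigr\| ,
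\end{equation}
where $C$ depends only on the formula.

\begin{lemma}\label{lem:split}
For $0<t\le L$ we have $\|\Psi(t)-e^{itH_0}\|\le Ct(t/L)^s$.
\end{lemma}

\begin{proof}
By odd reflection, our grid functions form a subspace of the functions on $(\ZZ/2n\ZZ)^d$ that is invariant under $A$ and $V$. It suffices to prove the estimate on this periodic grid.

Choose $\varphi\in C_c^\infty(\RR^d)$ with integral one and vanishing moments of orders $1,\ldots,s_0$. Let $W$ be the convolution of $V$ with $t^{-d}\varphi(\cdot/t)$, and put $\kappa_j=t^{-j}(t/L)^{\min(j,s)}$. Then
\[
\|V-W\|_\infty\le C(t/L)^s,\qquad \|\partial^\mu W\|_\infty\le C_\mu\kappa_{|\mu|}.
\]
The first estimate is Taylor's formula. For the second, put up to $s_0$ derivatives on $V$. Any further derivatives go on the kernel, which then has mean zero, so that the H\"older bound applies. Since $t\le L$, we also have $\kappa_j\kappa_{j'}\le\kappa_{j+j'}$.

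Let $\mathsf T_y$ denote translation by $y\in\ZZ^d$. Say that an operator has type $j$ if it is a sum of terms $b(x)\mathsf T_y$, with a bounded number of terms, bounded $y$, and $\|\partial^\mu b\|_\infty\le C_\mu\kappa_{j+|\mu|}$. Both $A$ and $W$ have type $0$. We have
\[
[b\mathsf T_y,b'\mathsf T_{y'}]=\Bigl(b(x)\bigl(b'(x+y)-b'(x)\bigr)-b'(x)\bigl(b(x+y')-b(x)\bigr)\Bigr)\mathsf T_{y+y'} .
\]
By the mean value theorem and Leibniz's rule, the commutator of operators of types $j$ and $j'$ has type $j+j'+1$. The commutators in (\ref{eq:trotter}) for $A$ and $-W$ thus have norm at most $C\kappa_p=Ct^{-p}(t/L)^s$. This proves the estimate with $W$ in place of $V$. All exponentials involved are unitary, so by Duhamel's formula replacing $W$ with $V$ changes each of them by at most $Ct\|V-W\|_\infty$.
\end{proof}

\begin{lemma}\label{lem:shift}
If $C_1$ is large enough, then $\|I-S_kZ\|\le1/2$ and $\|G_\nu-Z^{-1}\|\le2^{-\nu}/\sigma$.
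\end{lemma}

\begin{proof}
We have $t_k=2/\sigma\le2\ell/C_1\le L$. Let $e_j=\|(S_j-J(t_j))Z\|$. As $e^{-tZ}$ is a contraction, $e_0\le t_0^2\|Z\|^2/2$. By (\ref{eq:J}),
\[
S_{j+1}-J(t_{j+1})=\bigl(I+e^{-\sigma t_j}\Psi(t_j)\bigr)\bigl(S_j-J(t_j)\bigr)
+e^{-\sigma t_j}\bigl(\Psi(t_j)-e^{it_jH_0}\bigr)J(t_j).
\]
Multiply by $Z$ on the right and use $\|J(t_j)Z\|\le2$. Lemma~\ref{lem:split} gives $e_{j+1}\le2e_j+Ct_j(t_j/L)^s$. Dividing by $t_{j+1}=2t_j$ and summing a geometric series, we find
\[
e_k\le\tfrac12t_0t_k\|Z\|^2+Ct_k(t_k/L)^s\le\tfrac18+C(t_k/\ell)^{s+1}\le\tfrac14 .
\]
Here we used the choice of $k$, the identity $L^s=\ell^{s+1}$, and the choice of $C_1$. Hence $\|I-S_kZ\|\le e^{-2}+\frac14\le\frac12$. The second claim follows from $Z^{-1}-G_\nu=(I-S_kZ)^\nu Z^{-1}$.
\end{proof}

\subsection{Stability and convergence}

\begin{lemma}\label{lem:outer}
We have $\|\Xi\|\le1$ and $\|(I-\Xi)^{-1}\|\le Q_1$.
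\end{lemma}

\begin{proof}
Let $y=(\sigma+D)u$ and $v=(I-\Xi)y$. The matrix $2\sigma Z^{-1}-I$ is unitary, so
\[
\|y\|^2-\|\Xi y\|^2=4\sigma\langle Du,u\rangle\ge0 .
\]
This proves the first claim. The left side is at most $2\|y\|\|v\|$. Therefore
\begin{equation}\label{eq:Du}
\|Du\|\le\Bigl(\frac\delta{2\sigma}\|y\|\|v\|\Bigr)^{1/2}\le\frac12\|y\|+\frac\delta{4\sigma}\|v\| .
\end{equation}
For every vector $x$ we have $\|D^{1/2}x\|^2=|\Im\langle H^*x,x\rangle|\le\|H^*x\|^2/\gamma$. Taking adjoints gives $\|H^{-1}D^{1/2}\|\le\gamma^{-1/2}$, and hence $\|H^{-1}D\|\le\sqrt{\delta/\gamma}$. By (\ref{eq:steady}), $-2i\sigma Hu=Zv=(\sigma-D-iH)v$. Thus
\[
\sigma\|u\|\le\tfrac12\bigl(1+\sigma/\gamma+\sqrt{\delta/\gamma}\bigr)\|v\| .
\]
Insert this and (\ref{eq:Du}) in $\|y\|\le\sigma\|u\|+\|Du\|$ to obtain $\|y\|\le Q_1\|v\|$.
\end{proof}

\begin{theorem}\label{th:upper}
For every $H\in\cH$, the split-step preconditioner satisfies $\|I-PH\|\le1/2$. For $0<\eps\le1/2$, Richardson iteration with $P$ computes $\widetilde U$ with $\|\widetilde U-H^{-1}F\|\le\eps\|H^{-1}F\|$, for every $F$, using at most
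\[
C(1+Q)\log^3(1/\gamma)\log(1/\eps)
\]
sine transforms and pointwise operations on grid functions. It stores a bounded number of grid functions and is locally assembled with $r=1$.
\end{theorem}

\begin{proof}
Let $P_0$ be defined like $P$, with $Z^{-1}$ in place of $G_\nu$. By (\ref{eq:steady}) and (\ref{eq:window}),
\[
I-P_0H=(\sigma+D)^{-1}\bigl(n_1^{-1}(I-\Xi^{n_1})(I-\Xi)^{-1}\bigr)^{n_2}(\sigma+D).
\]
Lemma~\ref{lem:outer} and (\ref{eq:Q1}) give $\|I-P_0H\|\le(1+\delta/\sigma)2^{-n_2}\le1/4$.

By Lemma~\ref{lem:shift}, $\|\widetilde\Xi-\Xi\|\le2^{1-\nu}\le1/\ns$. For $j\le\ns$ it follows that $\|\widetilde\Xi^j\|\le3$ and, by telescoping, $\|\widetilde\Xi^j-\Xi^j\|\le6j\,2^{-\nu}$. So
\[
\|P-P_0\|\le2\sum_{j<\ns}\|\widetilde\Xi^jG_\nu-\Xi^jZ^{-1}\|
\le\frac{6\cdot2^{-\nu}}\sigma\sum_{j<\ns}(1+2j)=\frac{6\cdot2^{-\nu}\ns^2}\sigma .
\]
Since $\sigma\ge\gamma$ and $\|H\|\le4d+1$, the choice of $\nu$ gives $\|(P-P_0)H\|\le1/4$. This proves the first claim, and $\lceil\log_2(1/\eps)\rceil$ iterations suffice.

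One application of $P$ takes $O(n_1n_2\nu k)$ operations. From (\ref{eq:sigma}) and (\ref{eq:Q1}), $n_1\le C(1+Q)\le C/\gamma$, and each of $n_2,\nu,k$ is at most $C\log(1/\gamma)$. The algorithm consists of four nested loops, each of which keeps a bounded number of grid functions.
\end{proof}

\subsection{The lower bound}

\begin{proposition}\label{prop:degree}
There are constants $C_0,c_0,\eta_0>0$ with the following property. Suppose that $2\gamma\le\delta\le1$, $Q\ge C_0$ and $0<\eta\le\eta_0$, and let $\lambda=\log(1/\eta)$. Then for one of the two families of section~\ref{sec:examples}, with $X\le\lambda/\beta$, every complex polynomial $\Pi$ with $|\Pi-\tau|\le\eta$ on $\{0,1\}^K$ has degree greater than $c_0Q\lambda$.
\end{proposition}

\begin{proof}
Since $Q\le2/\gamma$, a large $C_0$ makes $\gamma$ as small as section~\ref{sec:examples} requires. In either family take $K$ maximal subject to $\beta X\le\lambda/4$. By (\ref{eq:tau0}),
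\[
|\tau(0)|\ge c\eta^{1/4}\ge3\eta^{1/2}
\]
if $\eta_0$ is small. One of the two terms of $Q$ is at least $Q/2$.

Suppose first that $1/(\gamma\ell)\ge Q/2$, and use the phase shifters. Then $K=\lfloor\lambda/(4\beta w)\rfloor\ge cQ\lambda$. If $\deg\Pi<K$, every monomial of $\Pi$ misses a variable, so $\sum_z(-1)^{|z|}\Pi(z)=0$. By (\ref{eq:parity}),
\[
|\tau(0)|=\Bigl|2^{-K}\sum_z(-1)^{|z|}\bigl(\tau(z)-\Pi(z)\bigr)\Bigr|\le\eta ,
\]
which is impossible. Hence $\deg\Pi\ge K$.

Suppose next that $\sqrt{\delta/\gamma}\ge Q/2$, and use the absorbers. For large $C_0$ we have $K\ge\lambda/(16\beta)$ and $x_0:=96\beta/\delta\le1/2$. Let $\overline\Pi(x)$ be the expectation of $\Pi(z)$ when the bits are independent and equal one with probability $x$. This is a polynomial in $x$ of degree at most $T=\deg\Pi$, and $|\overline\Pi(0)|\ge2\eta^{1/2}$. By Proposition~\ref{prop:absorber},
\[
|\overline\Pi(x)|\le\eta+(1-x\delta/6)^K\le2\eta,\qquad x_0\le x\le1 .
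\]
Bernstein's inequality for the growth of a polynomial outside an interval now gives
\[
2\eta^{1/2}\le2\eta\Bigl(\frac{1+\sqrt{x_0}}{1-\sqrt{x_0}}\Bigr)^T\le2\eta\,e^{3T\sqrt{x_0}} .
\]
Thus $T\ge\lambda/(6\sqrt{x_0})\ge cQ\lambda$.
\end{proof}

\begin{theorem}\label{th:lower}
There are constants $c,C,C_0,\eps_0>0$ such that the following holds. Suppose that
\begin{equation}\label{eq:hyp}
2\gamma\le\delta\le1,\qquad Q\ge C_0,\qquad 0<\eps\le\eps_0,
\end{equation}
and that $n\ge C\gamma^{-1}\log(1/\eps)$. Then there is a right-hand side $F$ such that every map $H\mapsto\widetilde U(H)$ with
\[
\|\widetilde U(H)-H^{-1}F\|\le\eps\|H^{-1}F\|\qquad\text{for all }H\in\cH
\]
has degree at least $cQ\log(1/\eps)$. In particular, a locally assembled solver with this accuracy needs at least $cr^{-1}Q\log(1/\eps)$ $r$-local steps.
\end{theorem}

\begin{proof}
Take $\eta=2\eps$ and apply Lemma~\ref{lem:box}, with $M=1$, to the family of Proposition~\ref{prop:degree}. Suppose that $\widetilde U$ has degree at most $T$. By part (i) of the lemma, $\Pi(z)=\gamma\langle\widetilde U,g_1\rangle$ is a sum of functions of at most $T$ bits. It is therefore a polynomial of degree at most $T$. By part (ii) and $\gamma\|H^{-1}F\|\le1$, we have $|\Pi-\tau|\le\eps+\eta/4\le\eta$. So $T>c_0Q\log(1/(2\eps))$.
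\end{proof}

\subsection{Discussion}

Consider (\ref{eq:pde}) in the unit box with a fixed number of points per wavelength, so that $n\asymp\omega$. A fixed $C^s$ bound on the velocity means $L\asymp n$. The resolvent bound $O(1/\omega)$ of a nontrapping problem corresponds to $\gamma\asymp1/n$. Substitution in Theorems~\ref{th:upper} and \ref{th:lower} gives the following.

\begin{corollary}\label{cor:hf}
Let $L=n$ and $\gamma=\Gamma/n$, where $\Gamma$ is a sufficiently large constant, and let $2\gamma\le\delta\le1$. Let $T$ be the least number of $1$-local steps with which a locally assembled solver attains relative accuracy $\eps_0$ for all $H\in\cH$ and all $F$. For large $n$, with constants that also depend on $\Gamma$,
\[
c\bigl(n^{1/(s+1)}+\sqrt{\delta n}\bigr)\le T\le C\bigl(n^{1/(s+1)}+\sqrt{\delta n}\bigr)\log^3n .
\]
\end{corollary}

A bounded coefficient $R$ corresponds to $\delta\asymp1/n$. Up to logarithms, the count is then $\omega^{1/2}$ for Lipschitz velocities and $\omega^{1/3}$ for velocities with a Lipschitz gradient. Both are attained with the three-factor formula for $\Psi$. If the damping per cycle may be of order one, then $\delta\asymp1$, and regularity beyond Lipschitz does not lower the exponent $1/2$. This last statement treats $D$ as part of the input. It does not concern an absorbing layer that is fixed in advance.

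The first term of $Q$ is insensitive to subdomain solves. A ball of radius $\ell$ meets at most two phase shifters. When this term is the larger one, the proof of Theorem~\ref{th:lower} therefore applies also if each entry of a step depends on the medium in a whole ball of radius $\ell$. One step may then consist of exact solves on disjoint subdomains of that size.

The background damping in the examples supplies the bound on $H^{-1}$. For $d=1$ and fixed accuracy it can be omitted, which brings us to the undamped setting of \cite{Stolk}. Take a real $\xi$ near $\xi_0$ with $|\sin n\xi|=1$, and put $K\asymp n/\ell$ phase shifters in the middle third of the interval. With $\rho$ and $\phi$ continued through the shifters,
\[
(H^{-1})_{jj'}=\frac{\rho(j)\rho(j')\sin\phi_{j'}\sin(\phi_n-\phi_j)}{\sin\xi\,\sin\phi_n},\qquad j'\le j,
\]
where $\phi_n=n\xi-\pi|z|$. So $\|H^{-1}\|\le Cn$. The block of $H^{-1}$ from the first third to the last is $(-1)^{|z|}$ times a fixed rank one matrix of norm at least $cn$. By the parity argument, a small fixed accuracy requires degree at least $K$. This is of order $1/(\gamma\ell)$ with $\gamma=1/(Cn)$.

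\section{Krylov acceleration}\label{sec:krylov}

In \cite{Stolk} the recurrence serves as a preconditioner for GMRES. The coefficients chosen by GMRES depend on the whole medium, so Theorem~\ref{th:lower} does not apply. We show that a few such coefficients cannot serve many independent copies of an example at once. The proof uses a dual polynomial for each copy, a tool familiar from direct product theorems \cite{Sherstov}.

\begin{theorem}\label{th:krylov}
Assume (\ref{eq:hyp}). Let $P=P(H)$ be any matrix function of degree at most $T$ such that $\|PH\|\le\Lambda$ and $\|(PH)^{-1}\|\le\Lambda$ on $\cH$. Let $m\ge1$, and suppose that
\[
m(T+1)\le cQ\log(1/\eps),\qquad n\ge C\,(4\Lambda^2/\eps)^{2m+2}\,\gamma^{-1}\log(1/\eps).
\]
Then there are $H\in\cH$ and $F$ such that every vector
\[
\widetilde U\in\operatorname{span}\{PF,(PH)PF,\ldots,(PH)^{m-1}PF\}
\]
satisfies $\|\widetilde U-H^{-1}F\|>\eps\|H^{-1}F\|$.
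\end{theorem}

\begin{proof}
Take $\eta=2\eps$ and the family of Proposition~\ref{prop:degree}. Let $T_*=m(T+1)$. By that proposition, the uniform distance from $\tau$ to the polynomials of degree at most $T_*$ exceeds $\eta$. By the Hahn--Banach theorem there are a probability distribution on $\{0,1\}^K$ and a function $\zeta$ of modulus one such that
\begin{equation}\label{eq:dual}
\EE[\zeta\tau]>\eta,\qquad \EE[\zeta\Pi]=0\quad\text{if }\deg\Pi\le T_* .
\end{equation}
Apply Lemma~\ref{lem:box} with $M=\lceil(4\Lambda^2/\eps)^{2m+2}\rceil$, and draw $z^1,\ldots,z^M$ independently from this distribution. Write $U=H^{-1}F$ and $E=PH$. Define a random linear functional of norm one by
\[
\cL(v)=M^{-1/2}\sum_{a=1}^M\zeta(z^a)\langle v,g_a\rangle .
\]
By Lemma~\ref{lem:box}(ii), the Cauchy--Schwarz inequality and (\ref{eq:dual}),
\begin{equation}\label{eq:signal}
\gamma\,\EE|\cL(U)|>\tfrac34\eta=\tfrac32\eps .
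\end{equation}

We first show that $\cL$ is small on the Krylov vectors. Let $v$ be a vector polynomial of degree at most $T_*$ in the bits, and let $a\ne a'$. Every monomial of $\langle v,g_a\rangle\overline{\langle v,g_{a'}\rangle}$ has degree at most $T_*$ in $z^a$ or in $z^{a'}$. By independence and (\ref{eq:dual}), its product with $\zeta(z^a)\overline{\zeta(z^{a'})}$ has mean zero. Hence $\EE|\cL(v)|^2\le M^{-1}\EE\|v\|^2$. Since $H$ has degree one, this applies to $E^jU=(PH)^{j-1}PF$, and
\begin{equation}\label{eq:noise}
\gamma\,\EE|\cL(E^jU)|\le\Lambda^mM^{-1/2},\qquad 1\le j\le m .
\end{equation}

Next we bound the Krylov coefficients. Suppose that the conclusion fails. Then for each choice of the bits there is a polynomial $\psi$ of degree at most $m$ with $\psi(0)=1$ and $\|\psi(E)U\|\le\eps\|U\|$. Choose one of least degree $m'$. By minimality, every polynomial $\varphi$ of degree less than $m'$ satisfies
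\[
\eps|\varphi(0)|\,\|U\|\le\|\varphi(E)U\| .
\]
Define $\varphi_0(x)=(1-\psi(x))/x$ and $\varphi_{j+1}(x)=(\varphi_j(x)-\varphi_j(0))/x$. With $N_j=\|\varphi_j(E)U\|/\|U\|$, the bound on $E^{-1}$ gives
\[
N_0\le2\Lambda,\qquad |\varphi_j(0)|\le N_j/\eps,\qquad N_{j+1}\le\Lambda\bigl(N_j+|\varphi_j(0)|\bigr)\le2\Lambda N_j/\eps .
\]
Thus $|\varphi_j(0)|\le(2\Lambda/\eps)^m$ for $j<m'$.

Finally, $U=\psi(E)U+\sum_{j<m'}\varphi_j(0)E^{j+1}U$. Apply $\cL$, and use $\gamma\|U\|\le1$ and (\ref{eq:noise}). The result is
\[
\gamma\,\EE|\cL(U)|\le\eps+m(2\Lambda^2/\eps)^mM^{-1/2}\le\tfrac32\eps ,
\]
which contradicts (\ref{eq:signal}).
\end{proof}

The theorem covers left and right preconditioning and restarts, with zero initial guess and $m$ the total number of iterations. For fixed $m$, $\Lambda$ and $\eps$, it applies in the setting of Corollary~\ref{cor:hf} once $\Gamma$ is large enough.

\section{Concluding remarks}

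Under (\ref{eq:hyp}) and the condition on $n$ in Theorem~\ref{th:lower}, the worst-case number of steps of a locally assembled solver is $Q\log(1/\eps)$, up to a factor $\log^3(1/\gamma)$. The best choice of artificial dynamics thus improves on $1/\gamma$ by the smaller of $L^{s/(s+1)}$ and $(\delta\gamma)^{-1/2}$, up to the same factor.

The lower bound counts sequential steps and is not a bound on arithmetic work. It does not apply to solvers whose coefficients come from a global computation, such as a factorization, ray tracing or a coarse space adapted to the medium. It shows that a linear solver with fewer steps must use nonlocal information about the medium.

The upper bound requires that the medium enter through the diagonal, and we have not extended it to the variable compact stencils used in the experiments of \cite{Stolk}. We have made no numerical tests, so the frequency at which the method becomes faster than leapfrog is not known. Two questions remain open: whether the logarithms in Theorem~\ref{th:upper} can be removed, and whether Theorem~\ref{th:krylov} holds in boxes of side $O(1/\gamma)$ when the number of iterations is unbounded.

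\end{document}
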